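# Quantum Speedups for All Symmetric Properties of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that quantum queries give a polynomial speedup for testing every symmetric property of a distribution. If a property can be tested with $R$ classical samples, then a *Quantum Canonical Tester* tests it with $\tilde O(R^{3/4})$ queries, at a slightly larger proximity parameter. No continuity is assumed. The exponent $3/4$ is optimal: testing whether a distribution on $[n]$ is uniform apart from its heavy elements takes $\tilde O(\sqrt n)$ samples, but requires $n^{3/8-o(1)}$ quantum queries. For weakly continuous symmetric properties we determine the speedup up to constant factors: the quantum query complexity is $\Theta(\sqrt{R\log R})$.

## 1 Introduction

A property of distributions is *symmetric* if it does not depend on the names of the domain elements. Valiant [22] showed that such properties can be studied all at once: for the weakly continuous ones, a single Canonical Tester is optimal up to a factor $n^{o(1)}$.

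Quantum testers have mostly been designed one problem at a time. Uniformity takes $\Theta(\sqrt n)$ samples [18] and $\Theta(n^{1/3})$ quantum queries [6, 11]. Approximating the distance to uniformity takes $\Theta(n/\log n)$ samples [20] and $\tilde\Theta(\sqrt n)$ queries [6, 8]. There are also algorithms for entropies and related functionals [12, 13].

**How Large Can a Speedup Be?** Write $R$ and $Q$ for classical and quantum complexity. Symmetry limits the gap between them [1, 9]. Huang, Li, Ye and Zheng [15] recently proved $R=O(Q^2)$ for permutation-invariant problems on strings. Sample-to-query lifting gives the same relation for state-preparation oracles [19, 23]. Kayal, Magniez, Sen and Szabó [16] derive quantum lower bounds from classical moment matching.

**How Small Can It Be?** These theorems do not say that a speedup exists. We ask:

> *Does every symmetric property admit a polynomial quantum speedup, and what is the smallest speedup that occurs?*

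Without symmetry there may be none. Some properties of $n$-bit strings $x$ need $\Omega(n)$ quantum queries [7], while the uniform distribution on the pairs $(i,x_i)$ can be learned from $O(n)$ samples.

With symmetry, one could try to estimate the distance to the property, which is a continuous quantity. But this can nearly square the sample complexity [10], which cancels even a quadratic speedup.

### 1.1 Our Results

Let $R_\epsilon(\mathcal P)$ and $Q_\epsilon(\mathcal P)$ be the numbers of samples and of quantum queries needed to distinguish members of $\mathcal P$ from distributions at $L_1$ distance more than $\epsilon$ from $\mathcal P$.

**Theorem 1.** *For every symmetric property $\mathcal P$ and every $0<\epsilon\le1$, with $R=R_{\epsilon/2}(\mathcal P)$,*
$$Q_\epsilon(\mathcal P)\le (2/\epsilon)^{O(1)}\,R^{3/4}\log^4(2R).$$

The bound does not involve the domain size. Uniformity has $Q=\Theta(R^{2/3})$, and one might expect it to be the worst case. A variant of it is worse. Let $\mathcal U_n$ be the set of distributions on $[n]$ in which all probabilities below $1/\sqrt n$ are equal.

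**Theorem 2.** *For every fixed $\epsilon>0$ we have $R_\epsilon(\mathcal U_n)=O(\sqrt n\log n)$, whereas $Q_{1/3}(\mathcal U_n)\ge n^{3/8-o(1)}$. Hence the exponent in Theorem 1 cannot be lowered.*

So the exponent relating $Q$ to $R$ lies between $1/2$ and $3/4$, and the upper end is attained. All weakly continuous properties lie at the lower end.

**Theorem 3** (informal)**.** *Fix $\delta>0$. For every symmetric $(\epsilon,\delta)$-weakly-continuous $\pi$, distinguishing $\pi<a$ from $\pi>b$ has $Q=\Theta(\sqrt{R\log R})$, up to moving $a$ and $b$ by $\epsilon$.*

Thus on this class $R=O(Q^2)$ improves to $R=\Theta(Q^2/\log Q)$. In particular, approximating the distance to uniformity requires $\Omega(\sqrt n)$ queries, which removes the logarithmic losses in [8].

All three theorems concern one unknown distribution, and they count queries rather than running time. We leave the analogue of Theorem 1 for pairs of distributions open.

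### 1.2 Our Techniques

**Masking.** With about $k^{3/4}$ queries one can learn the histogram of all probabilities above $k^{-3/2}$. We show that a classical tester with $k$ samples can use only one further number: the collision probability of the elements outside roughly the $k$ heaviest. A small perturbation matches the third moment of those elements, and collisions among heavier elements hide all their higher moments. The comparison of fingerprints uses Valiant's Wishful Thinking Theorem.

**Sieving.** The usual quantum way to measure a collision probability is to store a sample and estimate its total mass [5, 6]. Here the stored heavy elements would dominate that mass. We remove them by repeatedly sampling from the stored set and deleting the result. With $\sqrt k$ stored elements, both the removal and the final estimate cost about $k^{3/4}$ queries.

**Cascades.** For Theorem 2 we hold the unknown probabilities themselves in superposition. We measure the algorithm's knowledge of an element by a polynomial degree. Elements of low degree reveal very little, because they might be heavy. After $T$ queries, only about $T^2/\sqrt n$ elements can have high degree. The approach is inspired by Zhandry's compressed oracles [25], and the recursion is similar to that of Liu and Zhandry [17] for multicollisions.

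**Blindness with Exponentially Small Error.** A $T$-query algorithm yields a classical test with $2T$ samples and advantage $e^{-O(T)}$. We strengthen Valiant's Low Frequency Blindness Theorem so that it excludes even such an advantage. The use of random, approximately normalized distributions follows Wu and Yang [24].

**Roadmap.** Section 3 describes the tester, and Sections 4 and 5 prove Theorem 1. Sections 6 and 7 prove Theorems 2 and 3. The longer proofs are in the appendix, arranged by section.

## 2 Definitions

For a vector $v$, we write $|v|$ for its $L_1$ norm, $\|v\|$ for its $L_2$ norm, and $v_A$ for its restriction to $A$. A vector is *sorted* if it is nonincreasing. Logarithms are natural.

**Definition 1.** A *symmetric problem* is a pair $(Y,N)$ of nonempty sets of distributions on $[n]$, each closed under permutations of $[n]$. A tester must accept on $Y$ and reject on $N$, each with probability at least $2/3$. The least number of samples that suffices is $R(Y,N)$. We write $N^\delta$ for the set of distributions within $L_1$ distance $\delta$ of a member of $N$.

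**Definition 2.** *Quantum access* to $p$ is a unitary $U$ with $U|0\rangle=\sum_i\sqrt{p(i)}\,|i\rangle|\phi_i\rangle$, where the $\phi_i$ are unknown unit vectors [13]. A query applies $U$ or $U^\dagger$, possibly controlled. The least number of queries that suffices is $Q(Y,N)$.

Standard queries to a string in $[n]^M$ give quantum access to its frequency vector. Our algorithms work for every $U$, and our lower bounds hold even for strings.

**Definition 3.** A function $\pi$ is *$(\epsilon,\delta)$-weakly-continuous* if $|p-q|\le\delta$ implies $|\pi(p)-\pi(q)|\le\epsilon$.

**Definition 4.** Let $F_p(t)=\#\{i:p(i)>t\}$, and let $|F|_B=\int_{1/B}^\infty|F(t)|\,dt$.

For sorted $p,q$ we have $|F_p-F_q|_B=\sum_i|\max(p(i),1/B)-\max(q(i),1/B)|$. Comparing term by term gives
$$|p_H-q_H|\le2|F_p-F_q|_B,\qquad H=\{i:\max(p(i),q(i))>2/B\}.\tag{1}$$

We use amplitude estimation and amplification in the following form.

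**Fact 1** ([4])**.** *Let $S\subseteq[n]$ be known and let $w=p(S)$. With failure probability $\xi$, one can estimate $\sqrt w$ to within $\gamma$ using $O(\gamma^{-1}\log(1/\xi))$ queries. Given $0<w_0\le w$, one can likewise sample from $p$ conditioned on $S$ using $O(w_0^{-1/2}\log(1/\xi))$ queries.*

## 3 The Quantum Canonical Tester

The tester makes two measurements. The first learns the high-frequency histogram by sampling elements and estimating their probabilities, as in [6], one scale at a time.

**Lemma 1.** *For $B\ge1$ and $0<\theta<1$, one can use $O(\theta^{-4}\sqrt B)$ queries to find $\hat F$ with $|\hat F-F_p|_B\le\theta$, with probability at least $9/10$.*

For the second measurement, fix $0<\delta\le1$ and put $\theta=c_0\delta^4$, where $c_0$ is a sufficiently small absolute constant. Let $k\ge\theta^{-50}$ be an integer. Until the end of Section 5, set
$$K=\lceil\theta^{-3}k\rceil,\quad s=\lceil\sqrt k\rceil,\quad \Gamma=\theta^{-4}k^{3/4}\log k,\quad B=2\theta^{-9}k^{3/2}\log k,\quad\sigma_*=\theta k^{-3/2}.$$
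Let $\mathcal G$ consist of the numbers $(1+\theta)^j\theta/k^2$, for $j\ge0$, that are at most $2\sigma_*$. For $\sigma\in\mathcal G$ put $y_\sigma=\theta^4\sqrt{s\sigma}/\Gamma$. These choices give
$$\max(2/B,\ 2\sigma/\theta)\le y_\sigma\le\theta^4/s.\tag{2}$$

**Definition 5.** Let $\operatorname{tail}(p)$ be the sum of $p(i)^2$ over all but the $K$ heaviest elements.

Obtain the vector $p^\sigma$ from $p$ in two steps. First zero all entries above $y_\sigma$. Then zero the largest remaining entries until a further mass of at least $3\theta$ is gone, or nothing remains. The second step removes mass at most $4\theta$.

**Lemma 2** (Sieve)**.** *For each $\sigma\in\mathcal G$ there is a test using $\theta^{-O(1)}k^{3/4}\log^3k$ queries that, with probability at least $1-1/k$, accepts if $\operatorname{tail}(p)\le\sigma$ and rejects if $\|p^\sigma\|^2>(1+6\theta)\sigma$.*

**Definition 6** (Quantum Canonical Tester)**.** Given $Y$, $k$ and $\delta$:

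1. Compute $\hat F$ by Lemma 1.
2. Run the Sieve for every $\sigma\in\mathcal G$.
3. Accept if there is $q\in Y$ such that $|\hat F-F_q|_B\le\theta$ and the Sieve accepted every $\sigma\in\mathcal G$ with $\sigma\ge\operatorname{tail}(q)$. Otherwise reject.

The grid has $O(\theta^{-1}\log k)$ points, so the tester makes $\theta^{-O(1)}k^{3/4}\log^4k$ queries.

**Discussion.** The queries do not depend on the property, and the tester never runs a classical algorithm. The classical sample complexity enters only through the analysis. If the tester confuses $p$ with $q\in Y$, we will construct a distribution near $p$ that $k$ samples cannot tell from $q$. The construction leaves $q$ unchanged, so no continuity is needed.

## 4 Step 1: The Masking Theorem

For a nonnegative vector $\lambda$, draw independent counts $\mathrm{Poi}(\lambda(i))$. Their *fingerprint* records, for each $j\ge1$, how many counts equal $j$. Let $D_\lambda$ be its law. We use the one-distribution case of two results of Valiant.

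**Fact 2** ([22, Lemma 3 and Theorem 4])**.**

(a) *If $R(Y,N)\le k$, $q\in Y$ and $p\in N$, then $|D_{kq}-D_{kp}|\ge1/12$.*

(b) *Let $\lambda,\lambda'$ have equal sums and entries at most $\epsilon$. Put $m_j=\sum_i\lambda(i)^j$ and $m'_j=\sum_i\lambda'(i)^j$. Then*
$$|D_\lambda-D_{\lambda'}|=O\Big(\epsilon+\sum_{j\ge2}\frac{|m_j-m'_j|}{\sqrt{1+\max(m_j,m'_j)}}\Big).$$

In [22] the common sum in (b) is an integer, but the proof does not use this.

The next theorem lets us replace the tail of $q$ by a perturbation of any vector with about the same mass and not much larger norm.

**Theorem 4** (Masking)**.** *Let $q$ be sorted, let $t\ge K$ and $A=\{i\in[n]:i>t\}$, and suppose that $V=\|q_A\|^2\le\sigma_*$. Let $u$ be a nonnegative vector on $A$ with*
$$\big||u|-|q_A|\big|\le20\theta,\qquad\|u\|^2\le(1+8\theta)\max(V,\theta/k^2).$$
*Then some distribution $p'$, equal to $q$ outside $A$, satisfies $|p'_A-u|\le\delta/2$ and $|D_{kp'}-D_{kq}|=O(\theta)$.*

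## 5 Step 2: The Quantum Canonical Testing Theorem

**Theorem 5** (Quantum Canonical Testing)**.** *If $0<\delta\le1$ and $R(Y,N^\delta)\le k$, then*
$$Q(Y,N)\le(2/\delta)^{O(1)}k^{3/4}\log^4(2k).$$

*Proof.* If $k<\theta^{-50}$, run the classical tester. Otherwise use Definition 6. With probability at least $2/3$, all the guarantees of Lemmas 1 and 2 hold, and we assume that they do. An input $p\in Y$ is then accepted, with witness $q=p$.

Suppose that $p\in N$ is accepted with witness $q$. Sort both distributions. The set $H$ of (1) is an initial segment, and $|p_H-q_H|\le4\theta$.

We will find $A$ and $u$ satisfying the norm conditions of Theorem 4, such that the vector equal to $q$ outside $A$ and to $u$ on $A$ is within $20\theta$ of $p$. This closeness also implies the mass condition. Theorem 4 then gives $p'\in N^\delta$ with $|D_{kp'}-D_{kq}|<1/12$, contradicting Fact 2(a).

*Case 1: $\operatorname{tail}(q)>\sigma_*$.* Take the least $t$ with $V=\sum_{i>t}q(i)^2\le\sigma_*$. Then $t>K$ and $V\ge\sigma_*-K^{-2}\ge\sigma_*/2$. Since $q(t+1)\ge V>2/B$, the set $H$ contains $[t]$.

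Let $u$ equal $q$ on $A\cap H$ and $p$ on $A\setminus H$. The combined vector is within $4\theta$ of $p$, and $\|u\|^2\le V+2/B\le(1+\theta)V$.

*Case 2: $\operatorname{tail}(q)\le\sigma_*$.* Take $t=K$, so that $V=\operatorname{tail}(q)$. Let $\sigma$ be the least grid point that is at least $V$, and put $u=(p^\sigma)_A$. The Sieve accepted $\sigma$, so
$$\|u\|^2\le(1+6\theta)\sigma\le(1+8\theta)\max(V,\theta/k^2).$$

Outside $A$, the distance between $p$ and $q$ is at most $4\theta+2K/B\le5\theta$.

Now consider the $i\in A$ with $p(i)>y_\sigma$. By (2), they lie in $H$ and have $p(i)>2\sigma/\theta$. Those with $q(i)\le\sigma/\theta$ satisfy $p(i)\le2|p(i)-q(i)|$. The others have total $q$-mass at most $\theta V/\sigma\le\theta$. Together these elements have $p$-mass at most $9\theta$. Hence $|u-p_A|\le13\theta$, and the combined vector is within $18\theta$ of $p$. □

*Proof of Theorem 1.* Apply Theorem 5 with $Y=\mathcal P$, with $N$ the distributions more than $\epsilon$ from $\mathcal P$, and with $\delta=\epsilon/2$. □

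## 6 Step 3: The Cascade Theorem

Put $m=\sqrt n$, $h=m/(6n)$ and $c=1/(2(1-h))$. We define two rotation-invariant laws $\mu_0,\mu_1$ for a complex number $z$.

- With probability $h$, the number is *heavy*. Under both laws, $|z|^2$ is then uniform on $[2/m,4/m]$.
- Otherwise it is *light*. Under $\mu_0$ we set $|z|^2=c/n$. Under $\mu_1$ we choose $|z|^2$ uniformly from $\{0,2c/n\}$.

Both laws have $\mathbb E|z|^2=1/n$. For $\mathbf z\in\mathbb C^n$, define a Hamiltonian on $\mathbb C^{n+1}$ by
$$H(\mathbf z)=\sum_{i=1}^n\big(z_i|i\rangle\langle0|+\bar z_i|0\rangle\langle i|\big).$$

**Theorem 6** (Cascade)**.** *Fix $0<\eta\le1/8$. Suppose an algorithm alternates unitaries independent of $\mathbf z$ with evolution under $\pm H(\mathbf z)$, for total time at most $T=m^{3/4-\eta}$. Then its acceptance probabilities for $\mathbf z\sim\mu_0^n$ and $\mathbf z\sim\mu_1^n$ differ by $o(1)$.*

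The proof rests on a statement about a single element. Let $Z_\beta$ be multiplication by $z$ on $L^2(\mu_\beta)$. Let $\mathcal V_l$ be the space of polynomials in $z,\bar z$ of total degree at most $l$.

**Lemma 3.** *Fix $J\ge2$. For large $n$ there is a unitary $W:L^2(\mu_0)\to L^2(\mu_1)$ with $W1=1$, such that $\Delta=W^\dagger Z_1W-Z_0$ satisfies*
$$\Delta1=0,\qquad\|\Delta g\|=O(\sqrt m/n)\|g\|\ \text{ for }g\in\mathcal V_{J-1},\qquad\|\Delta\|=O(1/\sqrt n).$$
*The constants depend only on $J$.*

**The Bound for Uniformity up to Heavy Elements.**

*Proof of Theorem 2.* We first give the classical tester. Draw $O(\sqrt n\log n)$ samples, and let $S$ be the set of values seen. With high probability, $S$ contains every element of probability at least $1/\sqrt n$.

Let $\bar p$ be $p$ with its mass outside $S$ spread uniformly there. From $O(|S|/\epsilon^2)$ further samples, learn $\hat p$ with $|\hat p-\bar p|\le\epsilon/10$. If $\hat p$ has mass above $\epsilon/5$ outside $S$, test whether $p$ conditioned on the complement of $S$ is uniform, with proximity $\epsilon/2$. This takes $O_\epsilon(\sqrt n)$ samples [18]. Accept if this test does not reject and $\hat p$ is within $\epsilon/10$ of $\mathcal U_n$.

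Suppose the subroutines succeed. A member of $\mathcal U_n$ has $p=\bar p$ and is accepted. Conversely, acceptance implies $|p-\bar p|\le0.6\epsilon$, so $p$ is within $0.8\epsilon$ of $\mathcal U_n$.

For the lower bound, suppose a tester makes $T\le m^{3/4-2\eta}$ queries. Draw $\mathbf z\sim\mu_\beta^n$ and put $p(i)=|z_i|^2/\|\mathbf z\|^2$. Let $f$ be a string of $n^4$ independent samples from $p$. Since $\operatorname{Var}\|\mathbf z\|^2=O(1/m)$, we may assume $|\|\mathbf z\|^2-1|\le m^{-1/3}$.

*The tester distinguishes the two laws of $f$.* If $\beta=1$, then with probability $1-o(1)$ about half the frequencies in $f$ are zero and about half are $(1+o(1))/n$. A member of $\mathcal U_n$ is constant outside at most $\sqrt n$ elements. So the distance to $\mathcal U_n$ is at least $1/2-o(1)$.

If $\beta=0$, then with probability $1-o(1)$ all heavy symbols have frequency above $1/m$, and the light counts agree to a factor $1+O(1/n)$. Equalize the light counts by rewriting uniformly chosen surplus occurrences as a heavy symbol. The new frequency vector lies in $\mathcal U_n$. Given $f$, each position changes with probability $O(1/n)$. By the hybrid argument [3], the acceptance probability changes by $O(T/\sqrt n)=o(1)$ in expectation.

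*Queries to $f$ can be simulated from $H(\mathbf z)$.* The unitary $U=e^{-\mathrm i\pi H(\mathbf z)/2}$ maps $|0\rangle$ into the span of $|0\rangle$ and $\mathbf z$. It leaves amplitude $O(m^{-1/3})$ on $|0\rangle$. Grover's fixed-point sequence [14] cubes this amplitude using three calls to $U^{\pm1}$. The result is within $O(1/m)$, in operator norm, of a unitary $V$ that prepares $\mathbf z/\|\mathbf z\|$ up to a phase.

Keep one register for each position of $f$, initially $|0\rangle$. To answer a query, apply $V$ to the addressed register, add its value to the answer, and apply $V^\dagger$. Conjugating by $V$ on all registers shows that this simulates the random string exactly.

The simulation takes evolution time $O(T)$, and approximating $V$ costs total error $O(T/m)$. This contradicts Theorem 6. As $\eta$ can be arbitrarily small, $Q_{1/3}(\mathcal U_n)\ge n^{3/8-o(1)}$. □

## 7 Step 4: The Quantum Low-Frequency Blindness Theorem

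Say that two distributions *agree above $1/B$* if they are equal at every index where either exceeds $1/B$.

**Theorem 7** (Quantum Low-Frequency Blindness)**.** *For each $\delta>0$ there is $c>0$ with the following property. If $B\ge1$, and some $p_0\in Y$ and $p_1\in N$ agree above $1/B$, then*
$$Q(Y^\delta,N^\delta)\ge c\sqrt B,\qquad R(Y^\delta,N^\delta)\ge cB/\log(2B).$$

The matching classical algorithm is due to Valiant and Valiant.

**Fact 3** ([21])**.** *Let $k$ be large, $1\le w\le\log k$ and $\tau=w/(k\log k)$. Let $X=p(i)$ for $i\sim p$. From $k$ samples one can output, with probability $1-o(1)$, the law of a random variable $X'$ that can be coupled with $X$ so that*
$$\mathbb E\,|\log\max(X,\tau)-\log\max(X',\tau)|=O(1/\sqrt w).$$

By inequality (3) in the appendix, the estimate in Lemma 1 can therefore be obtained from $O_\theta(B/\log(2B))$ classical samples. We can now prove the formal version of Theorem 3.

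**Theorem 8.** *Let $\varphi(x)=\sqrt{x\log(2x)}$. For each $0<\delta\le1$ there is $C$ such that every symmetric problem satisfies*
$$Q(Y,N)\le C\,\varphi(R(Y^\delta,N^\delta)),\qquad\varphi(R(Y,N))\le C\,Q(Y^\delta,N^\delta).$$

*Proof.* Let $B\ge1$ be the supremum of the $B'$ for which a member of $Y$ and a member of $N^{\delta/2}$ agree above $1/B'$. Theorem 7, applied with $\delta/2$, gives
$$Q(Y^\delta,N^\delta)=\Omega_\delta(\sqrt B),\qquad R(Y^\delta,N^\delta)=\Omega_\delta(B/\log(2B)).$$
We may assume $B$ is finite. It remains to prove upper bounds of the same orders for $(Y,N)$.

Put $\theta=\delta/16$. Estimate $F_p$ to within $\theta$ in $|\cdot|_{4B}$, using Lemma 1 or Fact 3. Accept if some $q\in Y$ has $F_q$ within $\theta$ of the estimate. When the estimate is accurate, members of $Y$ are accepted.

Suppose that $p\in N$ is accepted with witness $q$, and sort both. Let $H$ be the set where either exceeds $1/(2B)$. By (1), $|p_H-q_H|\le4\theta$. Replace $p$ by $q$ on $H$. Restore total mass one by moving entries outside $H$ toward their values in $q$. The result is within $8\theta=\delta/2$ of $p$ and agrees with $q$ above $1/(2B)$. This contradicts the definition of $B$. □

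If $\pi$ is $(\epsilon,\delta)$-weakly-continuous, then $\{\pi<a\}^\delta\subseteq\{\pi<a+\epsilon\}$ and $\{\pi>b\}^\delta\subseteq\{\pi>b-\epsilon\}$. This gives Theorem 3.

**The Distance Approximation Bound.** Fix $0<a<b<2$ and a sufficiently small constant $\gamma$. The uniform distributions on $n$ and on $\lceil\gamma n\rceil$ elements agree above $1/(\gamma n)$. By Theorem 7, deciding whether the distance to uniformity is below $a$ or above $b$ takes $\Omega(\sqrt n)$ queries. This matches the algorithm of [6].

## References

[1] Aaronson, S. and Ambainis, A. The need for structure in quantum speedups. *Theory of Computing*, 2014.

[2] Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[3] Bennett, C., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

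[4] Brassard, G., Høyer, P., Mosca, M., and Tapp, A. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.

[5] Brassard, G., Høyer, P., and Tapp, A. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

[6] Bravyi, S., Harrow, A., and Hassidim, A. Quantum algorithms for testing properties of distributions. *IEEE Trans. Inf. Theory*, 2011.

[7] Buhrman, H., Fortnow, L., Newman, I., and Röhrig, H. Quantum property testing. *SIAM J. Comput.*, 2008.

[8] Bun, M., Kothari, R., and Thaler, J. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

[9] Chailloux, A. A note on the quantum query complexity of permutation symmetric functions. *ITCS*, 2019.

[10] Chakraborty, S., Fischer, E., Ghosh, A., Mishra, G., and Sen, S. Exploring the gap between tolerant and non-tolerant distribution testing. *RANDOM*, 2022.

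[11] Chakraborty, S., Fischer, E., Matsliah, A., and de Wolf, R. New results on quantum property testing. *FSTTCS*, 2010.

[12] Chen, K., Gao, M., Li, T., Wang, Q., and Wang, X. Quantum multi-level estimation of functionals of discrete distributions. arXiv:2605.03685, 2026.

[13] Gilyén, A. and Li, T. Distributional property testing in a quantum world. *ITCS*, 2020.

[14] Grover, L. Fixed-point quantum search. *Physical Review Letters*, 2005.

[15] Huang, Y., Li, L., Ye, Z., and Zheng, S. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.

[16] Kayal, C., Magniez, F., Sen, S., and Szabó, D. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

[17] Liu, Q. and Zhandry, M. On finding quantum multi-collisions. *EUROCRYPT*, 2019.

[18] Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

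[19] Tang, E., Wright, J., and Zhandry, M. Conjugate queries can help. Preprint, 2025.

[20] Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.

[21] Valiant, G. and Valiant, P. Instance optimal learning of discrete distributions. *STOC*, 2016.

[22] Valiant, P. Testing symmetric properties of distributions. *ECCC* Report 135, 2007.

[23] Wang, Q. and Zhang, Z. Quantum lower bounds by sample-to-query lifting. *SIAM J. Comput.*, 2025.

[24] Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[25] Zhandry, M. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

# APPENDIX

## Appendix to Section 3

*Proof of Lemma 1.* Let $g_x(t)=\mathbf 1[t<x]/x$, with $g_0=0$. Then $F_p=\mathbb E_{i\sim p}\,g_{p(i)}$. Direct integration gives
$$\int_\tau^\infty|g_x-g_y|\le2\,|\log\max(x,\tau)-\log\max(y,\tau)|\le\frac{4|\sqrt x-\sqrt y|}{\sqrt\tau}.\tag{3}$$

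For each $l\ge0$ with $\tau_l=2^l/B\le1$, put $\theta_l=c\theta/(l+1)^2$ for a small constant $c$. Sample $\lceil\theta_l^{-2}\rceil$ elements. For each one, estimate $\sqrt{p(i)}$ to within $\theta_l\sqrt{\tau_l}$, with failure probability $\theta_l$. On $[\tau_l,2\tau_l)$, let $\hat F$ be the average of $g_x$ over the estimated probabilities $x$. Beyond these intervals, let $\hat F=0$.

On the $l$th interval every $g_x$ lies in $[0,1/\tau_l]$. So sampling error and failed estimates each contribute $O(\theta_l)$ to the expected $L_1$ error. By (3), so do the errors of the successful estimates. Summing over $l$ and applying Markov's inequality gives the accuracy claim. The cost is $\sum_lO(\theta_l^{-4}\tau_l^{-1/2})=O(\theta^{-4}\sqrt B)$. □

*Proof of Lemma 2.* One *trial* draws $s$ samples, lets $S$ be their set of values, and sets a counter to zero. It then repeats the following round.

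1. Estimate $w=p(S)$ by $\hat w$, to within $\theta\max(w,s\sigma)$. If $\hat w\le(1+4\theta)s\sigma$, accept.
2. Add $\hat w^{-1/2}$ to the counter. If the counter exceeds $\Gamma$, reject.
3. Sample from $p$ conditioned on $S$, and delete the result from $S$.

Acceptance implies $w\le(1+6\theta)s\sigma$. In a round that does not accept, $w\ge(1+2\theta)s\sigma$ and $\hat w$ is within a factor $2$ of $w$.

Use Fact 1, doubling the precision in Step 1 until it suffices. A round then costs $O(\theta^{-1}\max(w,s\sigma)^{-1/2}\log k)$ queries and fails with probability at most $k^{-10}$. We couple the subroutines with ones that never fail, and abort if the query bound is exceeded. Since $(s\sigma)^{-1/2}\le\Gamma$, a trial costs $O(\theta^{-1}\Gamma\log k)$ queries.

*Completeness.* Suppose $\operatorname{tail}(p)\le\sigma$. Call the $K$ heaviest elements the *head*. The other elements of the initial set $S$ have expected total mass at most $s\sigma$. By Markov's inequality, their mass is at most $(1+\theta)s\sigma$ with probability at least $\theta/2$.

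Let $\Phi$ be the sum of $1/p(i)$ over the head elements initially in $S$. Then $\mathbb E\Phi\le sK$. So with probability at least $\theta/4$, both the preceding event and $\Phi\le4sK/\theta$ hold. Fix such an $S$, and ignore the limit on the counter.

In a round that does not accept, head elements carry at least a $\theta/2$ fraction of $w$. So for each $j\ge1$, the expected number of such rounds with exactly $j$ head elements left is at most $2/\theta$. In those rounds, Cauchy–Schwarz gives $w\ge j^2/\Phi$. The expected final value of the counter is therefore at most
$$\sum_{j=1}^s\frac2\theta\cdot\frac{2\sqrt\Phi}{j}=O(\theta^{-3}k^{3/4}\log k)\le\Gamma/2.$$
Hence the trial accepts with probability at least $\theta/8$.

*Soundness.* Call $i$ *small* if $p(i)\le y_\sigma$. Given the past, an execution of Step 3 deletes a small element with probability at most
$$sy_\sigma/w\le2sy_\sigma(s\sigma)^{-1/2}\hat w^{-1/2}.$$
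The values $\hat w^{-1/2}$ in these rounds sum to at most $\Gamma$. So the expected number of small elements deleted is at most $2\theta^4s$. By (2), the expected number of repeats among the small initial samples is at most $s^2y_\sigma\le\theta^4s$. Except with probability $3\theta^3$, both numbers are at most $\theta s$.

For $i\sim p$, let $X=p(i)\mathbf 1[i\text{ is small}]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $X$ in the initial sample is uniformly accurate to $\theta$, except with probability $2e^{-2s\theta^2}\le\theta^3$. When all these events hold, throughout the trial
$$p(S)\ge s\int_0^\infty\big(\Pr[X>x]-3\theta\big)_+\,dx\ge s\|p^\sigma\|^2.$$
The last step holds because the integral is the contribution to $\mathbb EX$ from all but its top $3\theta$ of probability. So if $\|p^\sigma\|^2>(1+6\theta)\sigma$, the trial accepts with probability at most $4\theta^3$.

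Finally, run $O(\theta^{-1}\log k)$ trials, and accept if at least a $\theta/16$ fraction accept. A Chernoff bound gives the lemma. □

## Appendix to Section 4

*Proof of the Masking Theorem.* Write $v=q_A$, $w=|v|$, $a=|A|$ and $\zeta=\delta/20$. By the choice of $c_0$, the ratio $\theta/\zeta^4$ is as small a constant as we need.

If $w\le\zeta$, take $p'=q$. Otherwise rescale $u$ to have mass $w$. This moves it by at most $20\theta$ and multiplies it by $1+O(\theta/\zeta)$.

If $V\le\theta/k^2$, take $p'_A=u$. The number of samples in $A$ has the same law under $p'$ and $q$. Under either, an element of $A$ repeats with probability $O(\theta)$, so the conclusion holds.

We may now assume $\|u\|^2\le(1+O(\theta/\zeta))V$. Let $e$ be the constant vector of mass $w$ on $A$. If $V\le(1+\zeta^2)\|e\|^2$, then $\|v-e\|\le\zeta\|e\|$ and $\|u-e\|\le2\zeta\|e\|$. Cauchy–Schwarz gives $|u-v|\le3\zeta$, and again $p'=q$ works.

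In the remaining case put $u_1=(1-\zeta)u+\zeta e$. Then $|u_1-u|\le2\zeta$, and by convexity
$$\|u_1\|^2\le(1-\zeta^3/4)V.$$

*Making room.* Put $y=V/\theta\le k^{-3/2}$. Obtain $u_2$ from $u_1$ by zeroing its $\lceil\theta a\rceil$ smallest entries and all entries above $y$. Since $a\ge w^2/V\ge\zeta^2/V$, we have $\theta a\ge4$. The mass removed is at most $3\theta$.

*Matching the third moment.* Put $x=q(K)$, an upper bound on the entries of $v$. In the vacated positions, insert
$$n_3=\Big\lfloor(\theta/x)^3\sum_iv(i)^3\Big\rfloor$$
entries equal to $x/\theta$. There are at most $\theta^3a$ of them. Their sum is at most $\theta^2$, and their sum of squares is at most $\theta V$.

*Matching the second moment.* Also insert $n_2$ entries equal to $y$, where $0\le n_2\le\lceil\theta^2/V\rceil$. Their sum is at most $2\theta$. All inserted entries fit, because $\theta^3a+\theta^2a/\zeta^2+1\le\theta a$. Rescale $u_2$, by a factor $1+O(\theta/\zeta)$, so that the total mass on $A$ is $w$.

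For $n_2=0$, the resulting sum of squares is below $V$. For the largest $n_2$, it is at least $V$. Increasing $n_2$ by one raises it by at most $y^2$. So some $n_2$ puts it in $[V,V+y^2]$. This defines $p'_A$. Its distance from the original $u$ is at most $2\zeta+O(\theta)\le\delta/2$.

*Comparing fingerprints.* The indices $i\le K/2$ make an independent contribution with the same law under $q$ and $p'$, so we may drop them. The remaining entries of $kq$ and $kp'$ are at most $\theta$ and have equal sums. We bound the sum in Fact 2(b). Put $\lambda=kx\le\theta^3$.

- The second moments differ by at most $k^2y^2\le1/k$.
- Apart from the $n_3$ entries of size $x/\theta$, all entries of $p'_A$ are at most $2y$. For $j\ge3$, they contribute at most $k^j(2y)^{j-2}\cdot2V=O(2^{-j}\theta)$ to the $j$th moment.
- The contributions of $v$ and of the $n_3$ entries to the third moment differ by at most $(\lambda/\theta)^3\le\theta^6$.
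- For $j\ge4$, each of these two contributions is at most $k^2V\lambda^{j-2}\theta^{3-j}$.

The indices $K/2<i\le K$ contribute at least $K\lambda^j/2$ to both $j$th moments. So the last item adds to the sum in Fact 2(b) at most
$$\sum_{j\ge4}\frac{k^2V\lambda^{j-2}\theta^{3-j}}{\sqrt{K\lambda^j/2}}=\frac{k^2V}{\theta\sqrt{K/2}}\sum_{j\ge4}\Big(\frac{\sqrt\lambda}{\theta}\Big)^{j-4}=O(\theta^{3/2}).$$
The whole sum is $O(\theta)$. □

## Appendix to Section 6

*Proof of Lemma 3.* Put $\gamma=m/n$. Write $\|\cdot\|_{\mu_\beta}$ for the norm of $L^2(\mu_\beta)$. Note that $\|Z_\beta\|\le2/\sqrt m$.

Express $g\in\mathcal V_J$ as a polynomial in $\sqrt m\,z$ and $\sqrt m\,\bar z$. On the heavy part, which has measure $\gamma/6$, the variable $\sqrt m\,z$ is uniform on a fixed annulus. The monomials are linearly independent there. So every coefficient of $g$ is $O(\gamma^{-1/2})\|g\|_{\mu_0}$.

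On the light part, $m|z|^2\le2\gamma$. When we integrate $|g|^2$, rotation invariance leaves only the powers $(m|z|^2)^l$. Their integrals under the two laws agree for $l\le1$, and differ by $O(\gamma^2)$ for $l\ge2$. Therefore
$$\|g\|_{\mu_1}^2=(1+O(\gamma))\|g\|_{\mu_0}^2.$$

Take a $\mu_0$-orthonormal basis of $\mathcal V_J$ beginning with $1,\sqrt n\,z,\sqrt n\,\bar z$. Its Gram matrix under $\mu_1$ is $I+O(\gamma)$. Gram–Schmidt under $\mu_1$ thus gives an isometry $G$ from $\mathcal V_J\subset L^2(\mu_0)$ into $L^2(\mu_1)$. It fixes $1,z,\bar z$ and satisfies
$$\|Gg-g\|_{\mu_1}=O(\gamma)\|g\|_{\mu_0}.\tag{4}$$

Next, each $L^2(\mu_\beta)$ is the direct sum of a heavy space and a light space. Let $W_0$ be the identity on the heavy space. On the light space, let it be a unitary that sends the restrictions of $1,z,\bar z$ to the same functions. This is possible because these three are orthogonal, their norms agree under the two laws, and both light spaces are separable and infinite-dimensional.

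The operator $W_0^\dagger Z_1W_0-Z_0$ vanishes on the heavy space, so its norm is $O(1/\sqrt n)$. On the light part, the terms of $g$ of degree at least two are bounded by $O(\sqrt\gamma)\|g\|_{\mu_0}$. Hence $\|W_0g-g\|_{\mu_1}=O(\sqrt\gamma)\|g\|_{\mu_0}$.

So $W_0$ and $G$ send our basis to two orthonormal tuples of bounded length, at distance $O(\sqrt\gamma)$. Rotating the vectors into place one at a time gives a unitary $U$ with $\|U-I\|=O(\sqrt\gamma)$ and $UW_0=G$ on $\mathcal V_J$. Put $W=UW_0$. Then
$$\|\Delta\|=O(1/\sqrt n+\sqrt{\gamma/m})=O(1/\sqrt n).$$

Finally, for $g\in\mathcal V_{J-1}$,
$$W\Delta g=z(Gg-g)-(G(zg)-zg).$$
This vanishes for $g=1$. By (4), its norm is $O(\gamma/\sqrt m)\|g\|_{\mu_0}$ in general. □

*Proof of the Cascade Theorem.* Choose $J$ with $2^{1-J}\le\eta$. Adjoin to the algorithm the space $L^2(\mu_0)^{\otimes n}$, in the state $1^{\otimes n}$. For an operator $X$ on $L^2(\mu_0)$, let $X_i$ be its action on the $i$th factor, and put
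$$D(X)=\sum_iX_i\otimes|i\rangle\langle0|.$$
For a projection $\Pi$ on the adjoined space,
$$\|D(X)\Pi\|^2=\Big\|\Pi\sum_iX_i^\dagger X_i\,\Pi\Big\|.\tag{5}$$

Let $H_0=D(Z_0)+D(Z_0)^\dagger$ and $H_1=H_0+D(\Delta)+D(\Delta)^\dagger$. Running the algorithm with $H_\beta$ gives its average acceptance probability over $\mathbf z\sim\mu_\beta^n$. For $\beta=1$, this follows by conjugating with $W^{\otimes n}$.

*Levels.* Let $P_0$ project onto the constants. For $0<l<J$, let $P_l$ project onto $\mathcal V_l\ominus\mathcal V_{l-1}$, and let $P_J$ project onto $\mathcal V_{J-1}^\perp$. We call the range of $P_l$ *level $l$*. Both $Z_0$ and $Z_0^\dagger$ map $\mathcal V_l$ into $\mathcal V_{l+1}$. As they are adjoint, each changes the level by at most one.

Let the operator $\Lambda_l$ count the factors at level at least $l$. Define
$$s_1=\lceil24T\rceil,\qquad s_l=\big\lceil24T\sqrt{s_{l-1}/m}\,\big\rceil\quad(2\le l\le J).$$
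By induction,
$$m^{1/4}\le T^2/m\le s_l=O\big((T^2/m)(m/T)^{2^{1-l}}\big).$$
Let $\Pi$ project onto the states with $\Lambda_l\le s_l$ for all $1\le l\le J$. Let $\psi_t$ be the state at time $t$ when the algorithm runs with $\tilde H=\Pi H_0\Pi$. We show that both true evolutions stay close to $\psi_t$.

*The boundary is rarely reached.* Fix $l$. Write $\tilde H=H^++H^0+H^-$, according to whether $\Lambda_l$ rises by one, stays the same, or falls by one. Then
$$H^+=\Pi\big(D(P_lZ_0P_{l-1})+D(P_{l-1}Z_0P_l)^\dagger\big)\Pi.$$

For $l=1$, the two blocks of $Z_0$ have norm $n^{-1/2}$, so (5) gives $\|H^+\|\le2$. For $l\ge2$, they have norm at most $2/\sqrt m$ and vanish below level $l-1$. So (5) gives $\|H^+\|\le4\sqrt{s_{l-1}/m}$.

The vector $e^{\Lambda_l}\psi_t$ evolves under $\pm(eH^++H^0+e^{-1}H^-)$. The anti-Hermitian part of this operator has norm at most $3\|H^+\|$. The algorithm's own unitaries commute with $\Lambda_l$. Hence
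$$\|e^{\Lambda_l}\psi_t\|\le e^{3T\|H^+\|}\le e^{s_l/2}.$$
The component of $\psi_t$ with $\Lambda_l=s_l$ therefore has norm at most $e^{-s_l/2}$.

Only these boundary components can be mapped out of the range of $\Pi$ by $H_0$. Since $\|H_0\|\le n$,
$$\|(H_0-\tilde H)\psi_t\|\le nJe^{-m^{1/4}/2}=o(1/T).$$

*The two Hamiltonians are close inside the boundary.* Lemma 3 gives
$$\Delta^\dagger\Delta\preceq O(m/n^2)(I-P_0)+O(1/n)P_J.$$
Let $\Pi'$ project onto the states with $\Lambda_l\le s_l+1$ for all $l$. Each term of $D(\Delta)^\dagger$ changes one factor, so $D(\Delta)^\dagger\Pi=\Pi'D(\Delta)^\dagger\Pi$. Thus $\|(H_1-H_0)\Pi\|\le2\|D(\Delta)\Pi'\|$. By (5) and $n=m^2$,
$$T^2\|(H_1-H_0)\Pi\|^2=O\Big(\frac{T^2s_1m}{n^2}+\frac{T^2s_J}{n}\Big)=O\big(m^{-3/4}+m^{-4\eta+2^{1-J}}\big)=o(1).$$

For either $\beta$, the true final state differs from the truncated one by at most $\int_0^T\|(H_\beta-\tilde H)\psi_t\|\,dt=o(1)$. □

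## Appendix to Section 7

*Proof of the Quantum Low-Frequency Blindness Theorem.* We may assume $\delta\le1$ and that $B$ is large in terms of $\delta$. Let $\theta$ be a small constant multiple of $\delta$, and put $b=\theta B$. If $n\le b$, then $|p_0-p_1|\le2\theta$, so $Y^\delta$ and $N^\delta$ intersect and no tester exists. Assume $n>b$.

*Matching Fourier transforms.* Let $L$ be the set of indices where both distributions are at most $1/B$. Let $h_\beta$ be the measure on $\mathbb R$ that puts mass $1/2$ at each of $\pm\sqrt{p_\beta(i)}$, for each $i\in L$. Put $h=h_0-h_1$. This signed measure annihilates polynomials of degree at most three, and $\int r^4\,d|h|\le2/B$.

Fix a real even Schwartz function $\kappa$ whose Fourier transform is $1$ on $[-1,1]$. Let $f$ be the convolution of $h$ with $\sqrt b\,\kappa(\sqrt b\,r)$. Taylor's theorem gives $|f(r)|=O(b^{5/2}/B)(1+\sqrt b\,|r|)^{-6}$. Hence
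$$\int|f|=O(\theta n),\qquad\int r^2|f|=O(\theta),\qquad\int r^4|f|=O(1/B).$$

Let $\nu_0=h_0+f_-$ and $\nu_1=h_1+f_+$, where $f_\pm$ are the positive and negative parts of $f$. Their difference is $\nu=h-f$. Its Fourier transform vanishes for $|\omega|\le\sqrt b$ and is $O(\omega^2)$ everywhere. In particular, $\nu_0$ and $\nu_1$ have equal total masses and equal second moments.

*Random distributions.* Form a list from the common entries outside $L$, together with an entry $r^2$ for each point $r$ of a Poisson process with intensity $\nu_\beta$. Its sum $W$ has variance $O(1/B)$. Its mean $\bar W\in[1,1+O(\theta)]$ does not depend on $\beta$.

For a suitable $n'=(1+O(\theta))n$, the list has at most $n'$ entries, except with probability $e^{-\Omega_\delta(B)}$. Give the entries uniformly random distinct labels in $[n']$, merge all labels above $n$ into label $1$, and divide by $W$. Call the result $\tilde p_\beta$. If the list is too long or $W=0$, define it arbitrarily.

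The sorted $L_1$ distance between two lists is the integral of the absolute difference of their counting functions. So replacing each entry in $L$ by $\mathrm{Poi}(1)$ copies costs at most $\int_0^{1/B}t^{-1/2}dt=2/\sqrt B$ in expectation. The added entries, the merging and the normalization each cost $O(\theta)$ in expectation. Thus, with probability at least $0.99$, $\tilde p_\beta$ is within $\delta/2$ of a relabeling of $p_\beta$.

*Exponentially close samples.* Let $1\le k\le b$ and $\lambda=k/\bar W$. Give each list entry $x$ an independent $\mathrm{Poi}(\lambda x)$ count. Among the entries from the process, the numbers with counts $1,\dots,k$ and with count above $k$ are independent Poisson variables. For count $j$, the two means differ by
$$d_j=\int e^{-\lambda r^2}\frac{(\lambda r^2)^j}{j!}\,d\nu(r),\qquad\text{and}\qquad\sum_{j\ge0}d_j=0.$$

For $|z|=1$ with $z\ne1$, put $a=\lambda(1-z)$, so that $\operatorname{Re}(1/a)=1/(2\lambda)$. The Fourier transform of a Gaussian gives
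$$\Big|\sum_jd_jz^j\Big|=\Big|\frac1{\sqrt{4\pi a}}\int_{|\omega|\ge\sqrt b}e^{-\omega^2/(4a)}\hat\nu(\omega)\,d\omega\Big|=O\big(|1-z|^{-1/2}\lambda e^{-b/(16\lambda)}\big).$$
Integrating around the circle gives $|d_j|=O(ke^{-b/(16k)})$. So the two families of Poisson variables can be coupled to agree, except with probability $O(k^2e^{-b/(16k)})$.

When the total count is $k$, these variables and the counts of the common entries determine the law of the randomly labeled sample. Given the labeled list and this total, the randomly ordered sample consists of $k$ independent draws from $\tilde p_\beta$. Both statements hold apart from the event that the list is too long.

Given the list, the total count equals $k$ with probability $\rho\cdot\Pr[\mathrm{Poi}(k)=k]$, where
$$\rho=\big((W/\bar W)e^{1-W/\bar W}\big)^k,\qquad0\le1-\rho\le k(W/\bar W-1)^2.$$

Now let $g:[n]^k\to\mathbb R$ be any function for which $A(p)=\mathbb E_{p^{\otimes k}}\,g$ lies in $[0,1]$ for all distributions $p$. Since $\Pr[\mathrm{Poi}(k)=k]=\Omega(k^{-1/2})$, the coupling shows that the two values of $\mathbb E[\rho A(\tilde p_\beta)]$ differ by $O(k^3e^{-c_1B/k}\max|g|)$. Here $c_1>0$ depends only on $\delta$. Removing $\rho$ gives
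$$|\mathbb EA(\tilde p_0)-\mathbb EA(\tilde p_1)|=O\big(k/B+k^3e^{-c_1B/k}\max|g|\big).\tag{6}$$

*Classical testers.* A tester with $k$ samples has $\max|g|\le1$. For $k=\lfloor cB/\log B\rfloor$ with $c$ small, (6) tends to zero. This proves the bound on $R$.

*Quantum testers.* Run a $T$-query tester on a string of $M$ independent samples from $p$, where $M$ is at least a large multiple of $n/\delta^2$. The frequency vector is within $\delta/2$ of $p$ with probability at least $0.99$. Let $A(p)$ be the acceptance probability. For a correct tester, the left side of (6) is at least $1/4$.

By the polynomial method [2], $A$ is a polynomial of degree at most $k=2T$. Make it homogeneous of degree $k$ by multiplying its terms by powers of $\sum_ip(i)$. Polarization then gives $A(p)=\mathbb E_{p^{\otimes k}}\,g$ for
$$g(i_1,\dots,i_k)=\frac1{k!}\sum_{S\subseteq[k]}(-1)^{k-|S|}A\Big(\sum_{t\in S}\mathbf e_{i_t}\Big),$$
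where the $\mathbf e_i$ are the standard basis vectors.

By homogeneity, each value of $A$ in this sum lies in $[0,k^k]$. So $\max|g|\le(2e)^k$. If $T\le c\sqrt B$ with $c$ small, (6) again tends to zero, a contradiction. □
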